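\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mpsi}{\mathfrak{M}_1^\psi(E)}
\newcommand{\Cpsi}{\mathfrak{C}_\psi(E)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\size}{\Vert\theta\Vert_{\PP,\kappa}}

\title[Empirical processes via Fatou's lemma]{Consistency and asymptotic
stability of empirical processes via Fatou's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $m_n$ be the empirical distributions of a stationary sequence $\xi_n$ in a
Polish space. Fern\'andez, Ferri and V\'azquez proved that $m_n$ converges
almost surely, in the $\psi$-weak topology, to the conditional law of $\xi_1$
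given the invariant events. We obtain this theorem from the scalar ergodic
theorem by applying Fatou's lemma to lower Darboux sums. No compactness
argument, portmanteau theorem or Glivenko--Cantelli class is involved. We also
give a direct proof of their asymptotic stability bound for the estimators
$\tau(m_n)$, and show that it holds uniformly over all statistics $\tau$ with a
given modulus of continuity.
\end{abstract}

\maketitle

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be stationary observations with values in a Polish space
$E$, and write $m_n\triangleq n^{-1}\sum_{i\le n}\delta_{\xi_i}$ for their
\emph{empirical distribution}. A functional $\tau$ of laws yields the estimators
$\tau(m_n)$. One would like them to be \emph{consistent}, and also
\emph{stable} when the data are perturbed.

For independent observations, consistency of weakly continuous functionals
follows from Varadarajan's theorem \cite{var}. Many risk functionals are not
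weakly continuous, see Cont et al.\ \cite{con}. This led Kr\"atschmer et al.\
\cite{kra1,kra} to work with the finer \emph{$\psi$-weak topology}, whose test
functions may grow like a gauge $\psi$.

The main theorem of Fern\'andez, Ferri and V\'azquez \cite{ffv}, restated below
as Theorem \ref{th:main}, identifies the almost sure $\psi$-weak limit of $m_n$
without any ergodicity assumption. Their proof combines a change of metric, the
Ascoli--Arzel\`a theorem and Varadarajan's theorem with van Handel's
characterization \cite{van} of universal Glivenko--Cantelli classes. Birkhoff's
ergodic theorem then takes care of the gauge.

The shortest earlier route we know of is the one followed in the ergodic case by
Kr\"atschmer et al.\ (\cite{kra}, Theorem 2.6), which adapts readily to a random
limit; see also Berti et al.\ \cite{bpr} for general random measures. One applies
Birkhoff's theorem to a countable family of functions that determines weak
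convergence (\cite{par}, Theorem II.6.6). Written out, this needs four further
results:
\begin{itemize}
\item[(a)] $E$ admits a totally bounded metric;
\item[(b)] the uniformly continuous functions for this metric form a separable
space;
\item[(c)] they determine weak convergence, by the portmanteau theorem;
\item[(d)] weak convergence, together with convergence of the integrals of
$\psi$, implies $\psi$-weak convergence (\cite{kra1}, Lemma 3.4).
\end{itemize}
Known variants replace (a) and (b) by the construction of a countable
$\pi$-system of open sets (cf.\ \cite{bil}, Theorem 2.2), or of a countable
family of Lipschitz functions suited to monotone approximation (cf.\ \cite{ags},
\S5.1). They too reach bounded test functions first, and leave (d) to be done.

Our proof replaces all four steps by the single inequality \eqref{eq:key}. We cut
$E$ into countably many small Borel sets, and bound the integral of a nonnegative
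function from below by its lower Darboux sum. Fatou's lemma passes this sum to
the limit, even though it has infinitely many terms and the function is
unbounded. Thus neither total boundedness nor truncation is needed, and the weak
topology plays no part.

The same partitions control the Prohorov distance. This gives a short proof of
the second theorem of \cite{ffv}, our Theorem \ref{th:stability}. There we
compare the original and the perturbed empirical distributions \emph{before}
applying $\tau$, so that the resulting bound is uniform in $\tau$.

The individual devices are classical, and our contribution is the shortcut
obtained by combining them. Approximation of test functions from below appears in
\cite{ags}, \S5.1. Applying Fatou's lemma to $c\psi\pm f$ is the usual way to
prove dominated convergence, cf.\ Pratt \cite{pra}. Small partitions are a
standard tool for the Prohorov distance, cf.\ \cite{bil}, \S6. To leave nothing
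hidden we also reproduce a known short proof of Birkhoff's theorem. Beyond the
facts needed to state the two theorems, we use only the convergence theorems of
integration theory.

Sections \ref{sec:background} and \ref{sec:setup} fix the notation. Section
\ref{sec:consistency} proves the main theorem, and Section \ref{sec:stability}
treats stability. Section \ref{sec:remarks} comments on the scope of the
argument.

\section{Background}\label{sec:background}

Throughout, $E$ is a Polish space with Borel $\sigma$-algebra $\mathscr{E}$, and
$d$ is any metric inducing its topology. We abbreviate $\int_E f\,d\mu$ to
$\mu f$.

\subsection{Gauges}
Fix a continuous function $\psi:E\to[1,+\infty)$. Let $\Mpsi$ be the set of Borel
probability measures $\mu$ on $E$ with $\mu\psi<+\infty$. Let $\Cpsi$ be the set
of continuous real functions $f$ with $|f|\le c\psi$ for some constant $c$. The
\emph{$\psi$-weak topology} on $\Mpsi$ is generated by the maps
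$\mu\mapsto\mu f$, $f\in\Cpsi$. So $\mu_n\to\mu$ in this topology exactly when
$\mu_nf\to\mu f$ for every $f\in\Cpsi$.

In Section \ref{sec:stability} we shall also use the metrics
\begin{align*}
\pi(\mu,\nu)&\triangleq\inf\{\varepsilon>0:\ \mu(B)\le\nu(B^\varepsilon)
+\varepsilon\text{ for all Borel sets }B\},\\
d_\psi(\mu,\nu)&\triangleq\pi(\mu,\nu)+|\mu\psi-\nu\psi|,
\end{align*}
where $B^\varepsilon$ is the set of points at distance less than $\varepsilon$
from $B$. The first is the Prohorov distance, and we keep the symbol $\pi$ for
laws on other metric spaces. We do not need to know which topologies these
metrics induce.

\subsection{Cells}
Take a dense sequence $e_1,e_2,\dots$ in $E$. For each $k\ge1$, the open balls
$U_{k,j}$ with centre $e_j$ and radius $1/(3k)$ cover $E$. Hence the nonempty sets
among
\[
U_{k,j}\setminus\bigcup_{i<j}U_{k,i},\qquad j\ge1,
\]
form a countable Borel partition $\mathscr{P}_k$ of $E$ into sets of diameter
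less than $1/k$. A \emph{cell} is a member of some $\mathscr{P}_k$. There are
countably many cells.

\section{Setup}\label{sec:setup}

Let $\Omega\triangleq E^{\mathbb N}$ carry the product $\sigma$-algebra
$\mathscr{F}$ and a probability measure $\PP$, which we extend to the completion
of $\mathscr{F}$. The observations $\xi_1,\xi_2,\dots$ are the coordinate maps,
and $m_n\triangleq n^{-1}\sum_{i\le n}\delta_{\xi_i}$ always belongs to $\Mpsi$.
We write $\EE[X;I]$ for $\int_IX\,d\PP$.

\medskip\noindent\emph{Stationarity.}
Let $\Sigma(\omega_1,\omega_2,\dots)\triangleq(\omega_2,\omega_3,\dots)$. The
sequence $\xi=(\xi_n)_n$ is \emph{stationary} when $\Sigma$ preserves $\PP$. The
sets $I\in\mathscr{F}$ with $\Sigma^{-1}(I)=I$ form the invariant
$\sigma$-algebra $\mathscr{I}$. An $\mathscr{I}$-measurable function $Y$
satisfies $Y\circ\Sigma=Y$, because its level sets are invariant.

\medskip\noindent\emph{Canonical random measure.}
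Let $\upsilon$ be a regular conditional distribution of $\xi_1$ given
$\mathscr{I}$; one exists because $E$ is Polish (\cite{dud}, Theorem 10.2.2).
Thus $\upsilon(\omega,\cdot)$ is a probability measure on $E$ for each $\omega$.
For each Borel function $h\ge0$, the variable $\upsilon h$ is
$\mathscr{I}$-measurable and
\begin{equation}\label{eq:conditional}
\EE[\upsilon h;I]=\EE[h(\xi_1);I],\qquad\text{for any }I\in\mathscr{I}.
\end{equation}
For indicators this is the definition, and the general case follows by linearity
and monotone convergence. In particular, $\EE\psi(\xi_1)<+\infty$ implies that
$\upsilon\in\Mpsi$ almost surely.

\medskip\noindent\emph{Statistics.}
The functionals $\tau$ are defined on $\Mpsi$ and take values in a Polish space
$T$, with a compatible metric $d_T$.

\section{Consistency}\label{sec:consistency}

The following is Theorem 1 of \cite{ffv}. We derive it from Propositions
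\ref{pr:cells} and \ref{pr:birkhoff} below.

\begin{theorem}\label{th:main}
Suppose that $\xi$ is stationary and $\EE\psi(\xi_1)<+\infty$. Then, with
probability one, $m_n\to\upsilon$ in the $\psi$-weak topology.
\end{theorem}

The difficulty is to find one null set that serves for all $f\in\Cpsi$. The next
statement, which is deterministic, resolves it.

\begin{proposition}\label{pr:cells}
Let $\mu,\mu_1,\mu_2,\ldots\in\Mpsi$ satisfy
\begin{equation}\label{eq:hypothesis}
\mu_n\psi\to\mu\psi\qquad\text{and}\qquad
\mu_n(A)\to\mu(A)\quad\text{for any cell }A.
\end{equation}
Then $\mu_nf\to\mu f$ for any $f\in\Cpsi$.
\end{proposition}

\begin{proof}
Let $g\in\Cpsi$ be nonnegative, and let $g_k$ be the function equal to $\inf_Ag$
on each $A\in\mathscr{P}_k$. Then $0\le g_k\le g$, and Fatou's lemma for series
gives
\begin{equation}\label{eq:key}
\liminf_n\mu_ng\ \ge\ \liminf_n\sum_{A\in\mathscr{P}_k}\mu_n(A)\inf_Ag\
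\ge\ \sum_{A\in\mathscr{P}_k}\mu(A)\inf_Ag\ =\ \mu g_k.
\end{equation}
As $g$ is continuous, $g_k\to g$ pointwise, so $\mu g_k\to\mu g$ by dominated
convergence. Hence $\liminf_n\mu_ng\ge\mu g$.

If $f$ is continuous and $|f|\le c\psi$, take $g=c\psi\pm f$. Since
$\mu_n\psi\to\mu\psi<+\infty$, we get $\liminf_n(\pm\mu_nf)\ge\pm\mu f$ for both
signs, that is, $\mu_nf\to\mu f$.
\end{proof}

The other ingredient is Birkhoff's theorem for a single function, which all the
earlier proofs use as well. The argument below is not ours. It is essentially
that of Katok and Hasselblatt (\cite{kat}, Theorem 4.1.2), in the line of Garsia
\cite{gar}.

\begin{proposition}[Birkhoff]\label{pr:birkhoff}
Suppose that $\xi$ is stationary, and let $h:E\to[0,+\infty)$ be a Borel function
with $\EE h(\xi_1)<+\infty$. Then $m_nh\to\upsilon h<+\infty$ almost surely.
\end{proposition}

\begin{proof}
By \eqref{eq:conditional}, $\upsilon h$ is integrable. Let $Y$ equal $\upsilon h$
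where this is finite and $0$ elsewhere, so that $Y\circ\Sigma=Y$. Fix
$\varepsilon>0$ and a sign, and put
\[
X\triangleq\pm(h(\xi_1)-Y)-\varepsilon,\qquad
S_n\triangleq\sum_{i=0}^{n-1}X\circ\Sigma^i,\qquad
M_n\triangleq\max_{1\le j\le n}S_j.
\]
Since $S_{j+1}=X+S_j\circ\Sigma$, the event $I\triangleq\{\sup_nS_n=+\infty\}$ is
invariant, and
\[
M_n\le M_{n+1}=X+M_n^+\circ\Sigma.
\]
Integrate this over $I$. We have $\EE[X;I]=-\varepsilon\PP(I)$ by
\eqref{eq:conditional}, and $\EE[M_n^+\circ\Sigma;I]=\EE[M_n^+;I]$ by
stationarity. Therefore
\[
\varepsilon\PP(I)\le\EE[M_n^+-M_n;I]=\EE[M_n^-;I].
\]
The right side tends to $0$, because $M_n^-\le|X|$ and $M_n^-\to0$ on $I$. So
$\PP(I)=0$. As $S_n/n=\pm(m_nh-Y)-\varepsilon$, the two choices of sign give
$\limsup_n|m_nh-Y|\le\varepsilon$ almost surely. Let $\varepsilon\to0$ along a
sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
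Apply Proposition \ref{pr:birkhoff} to $\psi$ and to the indicators of the
countably many cells. Outside a single null set, $\upsilon\in\Mpsi$ and
\eqref{eq:hypothesis} holds with $\mu_n=m_n$ and $\mu=\upsilon$. Proposition
\ref{pr:cells} completes the proof.
\end{proof}

Composing with $\tau$, we recover Corollary 1 of \cite{ffv}.

\begin{corollary}[Strong consistency]
Under the hypotheses of Theorem \ref{th:main}, with probability one
$\tau(m_n)\to\tau(\upsilon)$ for every $\tau:\Mpsi\to T$ that is continuous in the
$\psi$-weak topology.
\end{corollary}

\begin{remark}
The boundaries of the cells may have positive $\upsilon$-measure, and the
partitions need be neither finite nor nested. This is why the cells can be chosen
once and for all, with no reference to the random limit.
\end{remark}

\section{Asymptotic stability}\label{sec:stability}

Let $\theta:E\to E$ be a Borel map, regarded as a perturbation of each
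observation. In this section we assume that
\begin{equation}\label{eq:moments}
\EE\psi(\xi_1)<+\infty\qquad\text{and}\qquad\EE\psi(\theta(\xi_1))<+\infty.
\end{equation}
By \eqref{eq:conditional}, both $\upsilon$ and its image
$\upsilon\circ\theta^{-1}$ then lie in $\Mpsi$ almost surely.

Let $\kappa:[0,+\infty]\to[0,+\infty]$ be continuous and strictly increasing. We
say that $\tau:\Mpsi\to T$ \emph{has modulus} $\kappa$ if
\[
d_T(\tau(\mu),\tau(\nu))\le\kappa(d_\psi(\mu,\nu)),\qquad
\text{for any }\mu,\nu\in\Mpsi.
\]
Put
\[
D_n\triangleq d_\psi(m_n,m_n\circ\theta^{-1}),\qquad
D\triangleq d_\psi(\upsilon,\upsilon\circ\theta^{-1}).
\]
As in \cite{ffv}, the size of the perturbation is
\[
\size\triangleq\inf\{\alpha>0:\ \PP\{D>\alpha\}\le\kappa(\alpha)\}.
\]
It is finite, since $\PP\{D>\alpha\}\to0$ as $\alpha\to+\infty$.

\medskip\noindent\emph{Measurability.}
The map $(x_1,\dots,x_n)\mapsto n^{-1}\sum_i\delta_{x_i}$ is continuous from
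$E^n$ to $(\Mpsi,d_\psi)$. Indeed, $\psi$ is continuous, and moving each $x_i$ by
less than $\varepsilon$ moves the measure by at most $\varepsilon$ in the metric
$\pi$. Since $m_n\circ\theta^{-1}=n^{-1}\sum_i\delta_{\theta(\xi_i)}$, it follows
that $D_n$ is a random variable. So are $\tau(m_n)$ and
$\tau(m_n\circ\theta^{-1})$ when $\tau$ has modulus $\kappa$. Measurability of
$D$ for stationary $\xi$ will follow from \eqref{eq:distances}.

\medskip
The last assertion of the next statement is Theorem 2 of \cite{ffv}.

\begin{theorem}[Asymptotic stability]\label{th:stability}
Suppose that $\xi$ is stationary and that \eqref{eq:moments} holds. For any
$\beta>\size$ there is $N\ge1$ such that
\[
\pi\big(\PP\circ\tau(m_n)^{-1},\PP\circ\tau(m_n\circ\theta^{-1})^{-1}\big)
\le\kappa(\beta)
\]
for all $n\ge N$ and all $\tau$ with modulus $\kappa$. In particular, every such
$\tau$ satisfies
\begin{equation}\label{eq:stability}
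\limsup_n\,\pi\big(\PP\circ\tau(m_n)^{-1},
\PP\circ\tau(m_n\circ\theta^{-1})^{-1}\big)\le\kappa(\size).
\end{equation}
\end{theorem}

We need the metric counterpart of Proposition \ref{pr:cells}.

\begin{lemma}\label{le:metric}
If $\mu,\mu_1,\mu_2,\ldots\in\Mpsi$ satisfy \eqref{eq:hypothesis}, then
$d_\psi(\mu,\mu_n)\to0$.
\end{lemma}

\begin{proof}
Fix $k$. By dominated convergence,
$r_n\triangleq\sum_{A\in\mathscr{P}_k}(\mu(A)-\mu_n(A))^+$ tends to $0$. Given
$B\in\mathscr{E}$, let $V$ be the union of the cells of $\mathscr{P}_k$ that meet
$B$. Then $B\subseteq V\subseteq B^{1/k}$, so
\[
\mu(B)\le\mu(V)\le\mu_n(V)+r_n\le\mu_n(B^{1/k})+r_n.
\]
Thus $\pi(\mu,\mu_n)\le1/k$ as soon as $r_n\le1/k$. Hence $\pi(\mu,\mu_n)\to0$,
and $\mu_n\psi\to\mu\psi$ by assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stability}]
Apply Proposition \ref{pr:birkhoff} to $\psi$, $\psi\circ\theta$, $\one_A$ and
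$\one_A\circ\theta$, for all cells $A$. Almost surely, \eqref{eq:hypothesis} then
holds both for the pair $(m_n,\upsilon)$ and for the pair
$(m_n\circ\theta^{-1},\upsilon\circ\theta^{-1})$. By Lemma \ref{le:metric} and
the triangle inequality,
\begin{equation}\label{eq:distances}
D_n\to D\qquad\text{almost surely.}
\end{equation}

Given $\beta>\size$, choose $\alpha\in(0,\beta)$ with
$\PP\{D>\alpha\}\le\kappa(\alpha)$. The events
$F_N\triangleq\{D_n\ge\beta\text{ for some }n\ge N\}$ decrease, and by
\eqref{eq:distances} we have $D>\alpha$ almost surely on their intersection. So
$\lim_N\PP(F_N)\le\kappa(\alpha)<\kappa(\beta)$, and we may fix $N$ with
$\PP(F_N)\le\kappa(\beta)$.

Now let $n\ge N$ and let $\tau$ have modulus $\kappa$. Outside $F_N$,
\begin{equation}\label{eq:pathwise}
d_T\big(\tau(m_n),\tau(m_n\circ\theta^{-1})\big)\le\kappa(D_n)<\kappa(\beta).
\end{equation}
Hence, for any Borel set $C\subseteq T$,
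\[
\PP\{\tau(m_n)\in C\}\le
\PP\{\tau(m_n\circ\theta^{-1})\in C^{\kappa(\beta)}\}+\kappa(\beta),
\]
which proves the first assertion. Letting $\beta\downarrow\size$ gives
\eqref{eq:stability}, because $\kappa$ is continuous.
\end{proof}

\begin{remark}
The last step is the usual bound of the Prohorov distance by the Ky Fan distance
(cf.\ \cite{dud}, Theorem 11.3.5). In \cite{ffv} such a bound is applied to the
limit variables. Applying it at finite $n$ gives more: outside one event of
probability at most $\kappa(\beta)$, inequality \eqref{eq:pathwise} holds for all
$n\ge N$ and all $\tau$ with modulus $\kappa$ simultaneously.
\end{remark}

\begin{remark}[Perturbations of the whole path]
An earlier version of \cite{ffv} takes for $\theta$ a measurable map of $\Omega$
into itself with $\PP\circ\theta^{-1}$ equivalent to $\PP$, and compares $m_n$
with $m_n\circ\theta$. Our proof covers this case too, when $\xi$ is stationary
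and $\EE\psi(\xi_1)<+\infty$. Preimages of null sets under $\theta$ are null, so
the almost sure convergence $d_\psi(m_n,\upsilon)\to0$ implies
$d_\psi(m_n\circ\theta,\upsilon\circ\theta)\to0$ almost surely. Thus
\eqref{eq:distances} holds for $D_n=d_\psi(m_n,m_n\circ\theta)$ and
$D=d_\psi(\upsilon,\upsilon\circ\theta)$, and the rest of the proof is unchanged.
\end{remark}

\section{Concluding Remarks}\label{sec:remarks}

The ergodic theorem cannot be avoided in a proof of Theorem \ref{th:main}. For
$E=\mathbb{R}$, $\psi(x)=1+|x|$ and the test function $f(x)=x$, the theorem says
that the averages of every integrable stationary real sequence converge almost
surely. So every proof must quote or reprove this scalar statement. Beyond it,
the proof given here needs only the cells and Proposition \ref{pr:cells}.

Finally, the Polish assumption was used only to ensure that $E$ is separable and
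that $\upsilon$ exists. Both theorems therefore hold, with the same proofs, in
any separable metric space, provided that $\xi_1$ has a regular conditional
distribution given $\mathscr{I}$.

\end{document}
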